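# On Variable-Length Feedback Broadcast to Exponentially Many Identical Receivers: Capacity and a Square-Root Law for the Reliability Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong and Tan showed that, with variable-length feedback, a common message reaches any fixed number $K$ of statistically identical receivers with Burnashev's exponent $B(1-R/C)$. We determine how far this extends when $K$ grows with the expected decoding time $N$ of the slowest receiver. The branches are conditionally independent copies of a discrete memoryless channel with positive transition probabilities, and $0<R<C$.

Burnashev's exponent remains achievable if and only if $\ln K=o(N)$. When $\ln N\ll\ln K\ll N$, the optimal value of $-\ln \mathsf P_{\rm e}$ falls short of Burnashev's by $(\Psi(R)+o(1))\sqrt{2N\ln K}$, where $\Psi(R)$ is the length of an explicit plane curve. For $K=e^{\kappa N}$, the reliability function is therefore $B(1-R/C)-\Psi(R)\sqrt{2\kappa}+o(\sqrt\kappa)$ as $\kappa\to0$. For every $\kappa>0$, the capacity is the inverse, evaluated at $\kappa$, of the reliability function of fixed-length codes without feedback.

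## I. Introduction

With noiseless feedback and a random decoding time, the best error exponent of a discrete memoryless channel (DMC) at rate $R$ is

$$E(R)=B\Big(1-\frac RC\Big),\tag{1}$$

where $C$ is the capacity and $B$ is the largest relative entropy between two rows of the channel matrix. This is Burnashev's theorem [2]. Yamamoto and Itoh [3] attained (1) with a message mode followed by a control mode that confirms or rejects the tentative decision.

Truong and Tan [1] carried these results to the broadcast channel with a common message. In their model, each of $K$ receivers stops on the basis of its own observations, and the expected maximum of the $K$ stopping times is constrained. They proved that a stochastically degraded channel has the reliability function of its weakest branch. In particular, (1) holds for any fixed number of identical branches.

We ask how many receivers can be added at no cost, and what further receivers cost. Two effects appear when $K$ is large. The slowest receiver sees atypical noise, and one input sequence cannot respond to the feedback of every receiver.

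### A. Main Contributions

All results concern conditionally independent copies of one DMC with positive transition probabilities.

- For $0<R<C$ and $\ln N\ll\ln K\ll N$, we prove a lower bound on the error probability of every code and construct codes that match it in the term of order $\sqrt{N\ln K}$. The constant is single-letter and needs no symmetry or uniqueness assumption. It follows that (1) survives exactly when $K$ is subexponential. We also obtain the leading loss in reliability for $K=e^{\kappa N}$ as $\kappa\to0$.
- For every $\kappa>0$, we determine the capacity with $e^{\kappa N}$ receivers in terms of the classical reliability function. Full feedback and variable length do not increase it. The expression is single-letter when $\kappa$ is at most the sphere-packing exponent at the critical rate.
- Our code places a short transition between the two Yamamoto–Itoh modes, during which some receivers are still decoding while others are already verifying their decisions. Our converse shows that every successful code looks like a code without feedback to some receiver, except on events of probability $O(N/K)$.

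We do not determine the reliability function at a fixed $\kappa>0$, nor the exact loss when $K$ is only polynomial in $N$.

### B. Related Works

The closest work is [1], whose model we use. Trillingsgaard, Yang, Durisi and Popovski studied the same time constraint with a fixed number of receivers and a non-vanishing error probability. They found a square-root penalty under stop feedback [4], and showed that full feedback removes it for a class of two-receiver channels [5].

Growing numbers of receivers have been studied for rateless and network codes on packet erasure channels, where throughput depends on the ratio of the code length to $\ln K$ [6], [7]. Undetected errors do not arise there. Wu, Minero and Wigger [8] showed that linear feedback schemes for Gaussian common-message broadcast deteriorate as $K$ grows.

For one receiver, Nakiboğlu and Zheng [9] bounded the trade-off between error and erasure exponents with feedback. Our problem is related, since the time constraint forces each receiver to be late only with probability of about $1/K$. Here, however, the encoder cannot adapt to each receiver separately. Heidari, Anastasopoulos and Pradhan [10] used a hybrid data and confirmation phase on the multiple-access channel. Other ideas that we borrow are credited at the ends of Sections IV and V.

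### C. Paper Organization

Section II gives the model and Section III the results. Sections IV and V prove the two halves of the main theorem. The Appendix proves a convexity lemma used in both.

## II. Problem Setting

### A. Notational Conventions

Logarithms are natural, $f\ll g$ means $f=o(g)$, and $(z)^+=\max\{z,0\}$. The alphabets $\mathcal X$ and $\mathcal Y$ are finite. The output distribution for input $x$ is $P_x$, and $P_{x^n}$ is the corresponding product distribution.

We assume throughout that $P_x(y)>0$ for all $x,y$ and that $C>0$. Once unreachable outputs are deleted, positivity is the condition $B_{\max}<\infty$ of [1].

An input distribution $p$ has output distribution $pP$ and mutual information $I(p)$. Let $\mathcal H$ be the convex hull of the rows $P_x$. For $q\in\mathcal H$, let $v(x,q)$ be the variance of $\ln(P_x(Y)/q(Y))$ when $Y\sim P_x$. All these log-ratios are uniformly bounded, and $v(x,q)=0$ only if $q=P_x$.

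### B. Basic Definitions

**Definition 1** ([1]). In an *$(M,N,K)$-code*, the message $W$ is uniform on $\{1,\dots,M\}$ and the inputs are

$$X_t=f_t(W,Y_1^{t-1},\dots,Y_K^{t-1}),\qquad t\ge1.$$

Given the past and $X_t=x$, the outputs $Y_{1,t},\dots,Y_{K,t}$ are independent with law $P_x$. Receiver $j$ has a stopping time $\tau_j$ for its own outputs and a decision $\hat W_j$ that is a function of $Y_j^{\tau_j}$. The time $\tau=\max_j\tau_j$ satisfies $\mathbb E\tau\le N$.

The error probability is $\mathsf P_{\rm e}=\mathbb P(\hat W_j\ne W\text{ for some }j)$. Its infimum over all such codes is $\mathsf P_{\rm e}^*(M,N,K)$.

**Definition 2.** A pair $(R,E)$ is *achievable with $K_N$ receivers* if there are $(M_N,N,K_N)$-codes such that, as $N\to\infty$,

$$\liminf\frac{\ln M_N}N\ge R,\qquad \mathsf P_{\rm e}\to0,\qquad\liminf\frac{-\ln\mathsf P_{\rm e}}N\ge E .$$

For $K_N=\lceil e^{\kappa N}\rceil$, the *reliability function* $E_\kappa(R)$ is the supremum of such $E$. The *capacity* $C_\kappa$ is the supremum of the rates $R$ for which $(R,0)$ is achievable. The analogous reliability function for one receiver, fixed length and no feedback is denoted by $E_{\rm nf}(R)$.

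**Definition 3.** Let

$$d(x)=\max_{x'}D(P_x\|P_{x'}),\qquad d(p)=\sum_xp(x)d(x),\qquad B=\max_xd(x),$$

$$V(p)=\sum_xp(x)v(x,pP),\qquad V=\min_{p:\,I(p)=C}V(p),\qquad V_B=\min_{x,x':\,D(P_x\|P_{x'})=B}v(x,P_{x'}).$$

The numbers $d(x)$, $V$ and $V_B$ are positive. For $s\in[0,1]$ and $\alpha,\beta\ge0$, let

$$g(s)=\inf_{p:\,I(p)>0}\frac{B-s\,d(p)}{I(p)},\qquad F(\alpha,\beta)=\max_{0\le s\le1}\{\alpha g(s)+\beta s\}.\tag{2}$$

The function $g$ is nonnegative, nonincreasing, concave and upper semicontinuous, hence continuous. Also $g(0)=B/C$. Finally, for $0<R<C$, let

$$a=\sqrt{\frac RC\,V},\qquad b=\sqrt{\Big(1-\frac RC\Big)V_B},\qquad \Psi(R)=\int_0^{\pi/2}F(a\cos\phi,\,b\sin\phi)\,\mathrm d\phi .\tag{3}$$

## III. Main Results

**Theorem 1.** *Let $(M,N,K)$ run through a sequence with $N\to\infty$ and*

$$\frac{\ln M}N\to R\in(0,C),\qquad \ln N\ll\ln K\ll N.\tag{4}$$

*Then*

$$-\ln\mathsf P_{\rm e}^*(M,N,K)=B\Big(N-\frac{\ln M}C\Big)-\big(\Psi(R)+o(1)\big)\sqrt{2N\ln K}.\tag{5}$$

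*The inequality "$\ge$" remains true if the number of receivers on the left is decreased. The inequality "$\le$" remains true if the numbers of messages and receivers on the left are increased.*

**Corollary 1.** *Let $0<R<C$. The pair $(R,B(1-R/C))$ is achievable with $K_N$ receivers if and only if $\ln K_N=o(N)$. Moreover,*

$$E_\kappa(R)=B\Big(1-\frac RC\Big)-\Psi(R)\sqrt{2\kappa}+o(\sqrt\kappa)\qquad\text{as }\kappa\downarrow0.\tag{6}$$

The next result does not require $\kappa$ to be small.

**Theorem 2.** *For every $\kappa>0$, with the convention $\sup\emptyset=0$,*

$$C_\kappa=\sup\{R>0:E_{\rm nf}(R)\ge\kappa\}.\tag{7}$$

*In addition, $E_\kappa(R)>0$ for $0<R<C_\kappa$.*

**Corollary 2.** *Let $E_{\rm sp}$ be the sphere-packing exponent and $R_{\rm cr}$ the critical rate. If $0<\kappa\le E_{\rm sp}(R_{\rm cr})$, then $C_\kappa$ is the solution of $E_{\rm sp}(R)=\kappa$. For general $\kappa>0$, we have $C_\kappa>0$ if and only if*

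$$\kappa<\max_p\Big\{-\sum_{x,x'}p(x)p(x')\ln\sum_y\sqrt{P_x(y)P_{x'}(y)}\Big\}.\tag{8}$$

*Proof of Corollary 1.* Theorem 1 holds along every sequence satisfying (4), so it has the following uniform version. For each $\varepsilon>0$ there is $\kappa_0>0$ such that both inequalities hold, with an error of at most $\varepsilon$ in place of $o(1)$, whenever

$$N\ge1/\kappa_0,\qquad |N^{-1}\ln M-R|\le\kappa_0,\qquad \kappa_0^{-1}\ln N\le\ln K\le\kappa_0N.$$

Take $K=\lceil e^{\kappa N}\rceil$ with $\kappa<\kappa_0$. Use $M=\lceil e^{NR}\rceil$ for achievability and $M=\min\{M_N,\lceil e^{NR}\rceil\}$ for the converse. Dividing by $N$ gives (6).

If $\ln K_N\ne o(N)$, then for every sufficiently small $\kappa>0$ we have $K_N\ge e^{\kappa N}$ along a subsequence. Since $\Psi(R)>0$, the same converse excludes the exponent $B(1-R/C)$. If $\ln K_N=o(N)$, apply the inequality "$\ge$" with $K=\max\{K_N,\lceil e^{\sqrt N}\rceil\}$. ∎

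*Proof of Theorem 2 and Corollary 2.* We use three classical facts [11], [12]:

- $E_{\rm nf}=E_{\rm sp}$ on $[R_{\rm cr},C]$, and $E_{\rm nf}(C)=0$.
- $E_{\rm nf}(0^+)$ equals the right side of (8).
- The straight-line bound gives $E_{\rm nf}(R)\le\frac{C-R}{C-R'}E_{\rm nf}(R')$ for $0<R'<R<C$. Thus $E_{\rm nf}$ is strictly decreasing on $(0,C)$.

Suppose $E_{\rm nf}(R)\ge\kappa$ and $0<R'<R$. A fixed-length code and a union bound over the receivers give $E_\kappa(R')\ge E_{\rm nf}(R')-\kappa>0$.

Conversely, suppose $(R,0)$ is achievable with $R>0$. Put $\delta=\max\{4\mathsf P_{\rm e},1/N\}$, which tends to zero, and $n=\lfloor(1+\delta)N\rfloor$. Let $A$ be the event that $\tau\le n$ and all decisions are correct. By Markov's inequality, for large $N$,

$$\lambda:=\mathbb P(A)\ge\frac\delta{1+\delta}-\frac\delta4\ge\frac1{4N}.$$

Lemma 3 in Section V now supplies a law $\nu$ on pairs $(w,x^n)$ and disjoint sets $\mathcal D_w\subset\mathcal Y^n$. Every message has $\nu$-probability at most $1/(M_N\lambda)$, and the $\nu$-average of $P_{x^n}(\mathcal D_w^c)$ is at most $\eta=O(N)e^{-\kappa N}$.

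The pairs with $P_{x^n}(\mathcal D_w^c)\le2\eta$ have $\nu$-probability at least $1/2$, so they involve at least $M_N\lambda/2$ distinct messages. Keep one codeword for each. This is a code without feedback, of length $(1+o(1))N$ and maximal error probability at most $2\eta$. Padding gives such codes at all large lengths, so $E_{\rm nf}(R)\ge\kappa$. This proves (7), and Corollary 2 follows from the three facts above. ∎

The following comments explain the constant $\Psi(R)$ and the scope of the results.

- **Geometry.** The function $F(a\cos\phi,b\sin\phi)$ is the support function, in the first quadrant, of the convex body $\{(z_1,z_2):|z_2|\le b,\ |z_1|\le a\,g(|z_2|/b)\}$. By Cauchy's perimeter formula, $\Psi(R)$ is the length of its boundary from $(aB/C,0)$ to $(0,b)$:
$$\Psi(R)=a\,g(1)+\int_0^1\sqrt{a^2g'(s)^2+b^2}\,\mathrm ds .$$

- **Origin of the angle.** Write $\Delta=\sqrt{2N\ln K}$. A receiver may fall short by $a\Delta\sin\phi$ nats while decoding and by $b\Delta\cos\phi$ nats while verifying. For every $\phi$ this has probability of about $1/K$, so the code must serve all angles. Late decoders need a large $I(p)$, while early ones need a large $d(p)$. The function $g$ measures this conflict.

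- **Two extremes.** For any capacity-achieving $p^*$, we have $(1-s)B/C\le g(s)\le(B-s\,d(p^*))/C$. Hence
$$\sqrt{(aB/C)^2+b^2}\ \le\ \Psi(R)\ <\ aB/C+b.$$
Equality holds on the left exactly when $g(s)=(1-s)B/C$, that is, when some capacity-achieving distribution is supported on $\{x:d(x)=B\}$. The right side is what the analysis of Section IV gives for $k=1$ and $p_1=p^*$, which is essentially the Yamamoto–Itoh scheme.

- **Binary symmetric channel.** With crossover probability $\delta\in(0,1/2)$,
$$\Psi(R)=\sqrt{\delta(1-\delta)}\,\ln\frac{1-\delta}{\delta}\,\sqrt{\frac RC\cdot\frac{B^2}{C^2}+4\Big(1-\frac RC\Big)}.$$

- **Fixed $\kappa$.** By Theorem 2, a formula for $E_\kappa(R)$ at all $\kappa$ and $R$ would also determine $E_{\rm nf}$ below the critical rate.

## IV. Achievability Proof of Theorem 1

In this section and the next, (4) holds, $\Psi=\Psi(R)$ and $\Delta=\sqrt{2N\ln K}$. Thus

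$$\ln N\ll\ln K\ll\Delta,\qquad\sqrt N\ll\Delta\ll N.$$

For an integer $k\ge1$, put $\phi_i=i\pi/(2k)$ for $0\le i\le k$. For $1\le i\le k$, put

$$\alpha_i=a(\sin\phi_i-\sin\phi_{i-1}),\qquad\beta_i=b(\cos\phi_{i-1}-\cos\phi_i),$$

and let $\Psi_k=\sum_{i=1}^kF(\alpha_i,\beta_i)$. The following facts are proved in the Appendix.

**Lemma 1.**

*(a) For $\alpha>0$ and $\beta\ge0$,*
$$F(\alpha,\beta)=\inf_{p:\,I(p)>0}\Big\{\frac{\alpha B}{I(p)}+\Big(\beta-\frac{\alpha\, d(p)}{I(p)}\Big)^+\Big\}.$$

*(b) For each $s\in[0,1]$ there is $Q_s\in\mathcal H$ with $g(s)D(P_x\|Q_s)+s\,d(x)\le B$ for all $x$.*

*(c) $\Psi_k\to\Psi$ as $k\to\infty$. If $s_i$ attains the maximum in $F(\alpha_i,\beta_i)$, then $s_1\le\dots\le s_k$.*

*(d) As $\theta\downarrow0$, uniformly in $x\in\mathcal X$ and $q\in\mathcal H$,*
$$D(P_x\|q)-\theta\sqrt{v(x,q)}\le d(x)-\theta\sqrt{V_B}\,\mathbf 1\{d(x)=B\}+o(\theta).$$

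**Lemma 2.** *For any numbers of receivers $K'\le K$,*

$$-\ln\mathsf P_{\rm e}^*(M,N,K')\ge B\Big(N-\frac{\ln M}C\Big)-(\Psi+o(1))\Delta .$$

*Proof.* Fix $k$, a number $\varepsilon\in(0,1/2)$, and input distributions $p_1,\dots,p_k$ with $I_i:=I(p_i)>0$. Write $d_i=d(p_i)$. Let $p_0$ attain $V$, and let $(x_{\rm c},x_{\rm e})$ attain $V_B$. For each $x$, choose $x^\dagger$ with $D(P_x\|P_{x^\dagger})=d(x)$.

With $\rho=\Delta/\ln K\to\infty$, set $\ell=\lceil\Delta\rho^{-3/4}\rceil$, $\ell_0=\lceil\Delta\rho^{-1/4}\rceil$ and $m=\lceil\rho^{1/2}\rceil$. Then

$$\ln K\ll\ell\ll\ell_0\ll\Delta,\qquad m\ell\ll\Delta\ll m\ell_0.\tag{9}$$

**The block.** Let $\gamma=\ln M+3\ln K$. A block has $\lfloor N\rfloor-1$ symbols, in three parts.

1. The *message mode* has $\lceil\gamma/C\rceil$ symbols.
2. Stages $i=1,\dots,k$ follow. Stage $i$ consists of $L_i=\lceil(1+\varepsilon)\alpha_i\Delta/(\ell I_i)\rceil$ *frames* of length $\ell$, followed by one *flag* of length $\ell_0$.
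3. The *control mode* takes the remaining $n_{\rm c}$ symbols.

The total number of frames is $L=o(\Delta)$, and

$$n_{\rm c}=N-\frac{\ln M}C-(1+\varepsilon)\Delta\sum_{l=1}^k\frac{\alpha_l}{I_l}-o(\Delta).\tag{10}$$

Draw $2M$ codewords $x(w)$ with independent entries. The entries have law $p_0$ in the message mode and law $p_i$ in the frames of stage $i$. They equal $x_{\rm c}$ in the flags and in the control mode.

**The receivers.** For a received sequence $y$, let $\imath_i(w)$ be the sum of $\ln\big(P_{x_t(w)}(y_t)/(p_{(t)}P)(y_t)\big)$ over the message mode and the frames of stages $1,\dots,i$. Here $p_{(t)}$ is the law used for position $t$.

Each receiver begins the block *active* and *unlocked*. Just before the flag of stage $i$, an active unlocked receiver *locks* on the smallest $w$ with $\imath_i(w)\ge\gamma$, if there is one. A receiver becomes inactive for the rest of the block when it fails one of the following tests.

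- In each flag, every receiver requires $\sum_t\ln\frac{P_{x_{\rm c}}(y_t)}{P_{x_{\rm e}}(y_t)}\ge\ell_0B/2$.
- In each frame of stage $l$, a receiver already locked on $w$ requires $\sum_t\ln\frac{P_{x_t(w)}(y_t)}{P_{x_t(w)^\dagger}(y_t)}\ge(1-\varepsilon)\ell d_l$.
- In the control mode, a receiver that locked in stage $i$ requires
$$\sum_t\ln\frac{P_{x_{\rm c}}(y_t)}{P_{x_{\rm e}}(y_t)}\ge\Lambda_i:=n_{\rm c}B-(1+\varepsilon)b\Delta\cos\phi_{i-1}.$$

A receiver that locks on $w$ and passes all its tests *accepts* $w$.

**The encoder.** The encoder tracks all receivers through the feedback. It sends $x(W)$ until some receiver locks on a wrong index. We call that moment the *alarm*.

After the alarm, it sends $x_{\rm e}$ in every flag and in the control mode. At the start of each frame, it selects the first active, wrongly locked receiver as the *target*. If the target is locked on $w$, the encoder sends $x_t(w)^\dagger$ throughout the frame. If there is no target, it sends $x_{\rm e}$.

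Blocks are repeated, each starting afresh, so they are independent and identically distributed given $W$. The stopping time and decision of a receiver are those of its first acceptance.

**Expected length.** Call a block *successful* if every receiver accepts $W$. Consider first the system in which the encoder always sends $x(W)$. Average over the codebook, with $W$ uniform on all $2M$ indices. A given receiver locks on no wrong index and accepts $W$ unless one of four events occurs.

(i) We have $\imath_i(w)\ge\gamma$ for some $i$ and some $w\ne W$. Since $\mathbb Ee^{\imath_i(w)}=1$, this has probability at most $2kK^{-3}$.

(ii) A flag test fails, or a frame test computed with $w=W$ fails. By Hoeffding's inequality and (9), this has probability at most $(L+k)e^{-\Omega(\ell)}\le K^{-3}$.

(iii) We have $\imath_k(W)<\gamma$.

(iv) For some $i$, the control sum is below $\Lambda_i$ and $\imath_{i-1}(W)<\gamma$. The second condition is omitted for $i=1$.

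The variable $\imath_i(W)$ is a sum of independent bounded terms. Its mean is at least $\gamma+(1+\varepsilon)a\Delta\sin\phi_i$. Its variance is $(a^2+o(1))N$, because $D(P_x\|p_0P)=C$ on the support of $p_0$. The control sum is independent of it, with mean $n_{\rm c}B$ and variance $(b^2+o(1))N$. Since $\Delta\ll N$, Bernstein's inequality gives

$$\mathbb P(\imath_i(W)<\gamma)\le K^{-(1+\varepsilon)^2\sin^2\phi_i+o(1)},$$

$$\mathbb P(\text{control sum}<\Lambda_i)\le K^{-(1+\varepsilon)^2\cos^2\phi_{i-1}+o(1)} .$$

Thus (iii) and (iv) have probability at most $K^{-(1+\varepsilon)^2+o(1)}$.

The real system agrees with this one until an alarm occurs. By a union bound over the receivers, a block is therefore unsuccessful with probability at most $K^{-2\varepsilon}$ for large $N$.

Fix a codebook that meets this bound and use its best $M$ indices as the messages. The receivers keep the full codebook, and accepting an unused index counts as an error. For each message, a block is now unsuccessful with probability at most $2K^{-2\varepsilon}\le1/N$. Hence

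$$\mathbb E\tau\le\frac{N-1}{1-1/N}=N.$$

**Error probability.** Fix the message. Suppose the inputs during a test are the symbols in the denominator of its likelihood ratio. By Markov's inequality, the test is then passed with conditional probability at most $e^{-\text{threshold}}$.

Let $O$ be the event that an alarm occurs and at least $m$ receivers pass the flag that directly follows it. The branches are independent, so

$$\mathbb P(O)\le\big(Ke^{-\ell_0B/2}\big)^m .$$

By (9), this is eventually smaller than $e^{-c\Delta}$ for every constant $c$.

Let $A_i$ be the event that some receiver that locked wrongly in stage $i$ is still active when the control mode begins. On $A_i\setminus O$, every frame of stages $i+1,\dots,k$ has a target. The target fails its test in fewer than $m$ of these frames, because fewer than $m$ receivers are active and each can fail only once.

For a fixed set of frames, successive conditioning bounds the probability that each has a target that passes by the product of the factors $e^{-(1-\varepsilon)\ell d_l}$. A union bound over sets of frames yields

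$$
\begin{aligned}
\mathbb P(A_i)&\le\mathbb P(O)+2^L\exp\Big\{m\ell B-(1-\varepsilon)\sum_{l>i}L_l\ell d_l\Big\}\\
&\le\exp\Big\{-(1-\varepsilon^2)\Delta\sum_{l>i}\frac{\alpha_ld_l}{I_l}+o(\Delta)\Big\}.
\end{aligned}
$$

On $A_i$, the input in the control mode is $x_{\rm e}$. A block therefore contains a wrong acceptance with probability at most $K\sum_i\mathbb P(A_i)e^{-\Lambda_i}$. The expected number of blocks up to the first successful one is at most $2$, so $\mathsf P_{\rm e}$ is at most twice this bound. Using (10),

$$-\ln\mathsf P_{\rm e}\ge B\Big(N-\frac{\ln M}C\Big)-\Delta\max_i\Gamma_i(\varepsilon)-o(\Delta),$$

where

$$\Gamma_i(\varepsilon)=(1+\varepsilon)\Big(\sum_{l=1}^k\frac{\alpha_lB}{I_l}+b\cos\phi_{i-1}\Big)-(1-\varepsilon^2)\sum_{l>i}\frac{\alpha_ld_l}{I_l}.$$

Since $b\cos\phi_{i-1}=\beta_i+\sum_{l>i}\beta_l$ and $\beta_i\le b\pi/(2k)$,

$$\Gamma_i(0)\le\frac{b\pi}{2k}+\sum_{l=1}^k\Big[\frac{\alpha_lB}{I_l}+\Big(\beta_l-\frac{\alpha_ld_l}{I_l}\Big)^+\Big].$$

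By Lemma 1(a), the infimum of the right side over $p_1,\dots,p_k$ is $b\pi/(2k)+\Psi_k$. Let $\varepsilon\to0$, optimize the $p_l$, and then let $k\to\infty$ using Lemma 1(c). ∎

The repeated block and the control mode come from [3] and [1]. Letting the continuation of a codeword serve as a confirmation, with only rejection signalled explicitly, goes back to Kudryashov [13]; see also [14]. The new difficulty is that after an alarm a huge number of receivers may need different rejection signals. One flag removes all but a few of them, and those few are then rejected one at a time.

## V. Converse Proof of Theorem 1

An input sequence of length $n$ carries only $O(n)$ nats about the feedback. The next lemma turns this into a statement about one receiver. It does not use (4).

**Lemma 3.** *Consider a code with at least $M$ messages and at least $K$ receivers. Let $A$ be an event of probability $\lambda>0$ that is determined by $W$ and the first $n$ outputs of all receivers. Suppose that on $A$ we have $\tau\le n$ and all decisions are correct. Let $\nu$ be the law of $(W,X^n)$ given $A$, and put*

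$$\tilde\mu(w,x^n,y^n)=\nu(w,x^n)P_{x^n}(y^n),\qquad\eta=\frac{n\ln|\mathcal X|+\ln(1/\lambda)}K .$$

*Then $\nu(W=w)\le1/(M\lambda)$ for every $w$. Moreover, for some receiver $j$, the law $\mu$ of $(W,X^n,Y_j^n)$ given $A$ satisfies*

$$D(\mu\|\tilde\mu)\le\eta,\qquad\tilde\mu(Y^n\notin\mathcal D_W)\le\eta.\tag{11}$$

*Here $\mathcal D_w$ is the set of $y^n$ on which receiver $j$ stops by time $n$ and decides $w$.*

*Proof.* We may take $M$ and $K$ to be the actual numbers of messages and receivers, since the claims then become stronger. The bound on $\nu$ is immediate.

The input $x^n$ is a function of $(w,y_1^n,\dots,y_K^n)$, and such a tuple has probability $M^{-1}\prod_jP_{x^n}(y_j^n)$. On its support, the conditional law given $A$ therefore has density $1/(M\lambda\,\nu(w,x^n))$ with respect to $\nu(w,x^n)\prod_jP_{x^n}(y^n_j)$. The relative entropy between these two laws is

$$H(\nu)-\ln M+\ln(1/\lambda)\le n\ln|\mathcal X|+\ln(1/\lambda).$$

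Given $(w,x^n)$, the second law is a product over receivers. Relative entropy with respect to a product is at least the sum of the marginal relative entropies. Hence $D(\mu\|\tilde\mu)\le\eta$ for some $j$.

Finally, $\mu(Y^n\in\mathcal D_W)=1$. Data processing gives $\eta\ge-\ln\tilde\mu(Y^n\in\mathcal D_W)\ge\tilde\mu(Y^n\notin\mathcal D_W)$. ∎

Now take a sequence of codes with at least $M$ messages, at least $K$ receivers and $\mathbb E\tau\le N$. Put $\mathcal E=-\ln\mathsf P_{\rm e}$. It suffices to consider the members of the sequence for which

$$\mathcal E\ge B\Big(N-\frac{\ln M}C\Big)-\Psi\Delta,\tag{12}$$

because the others already satisfy the desired bound.

Let $n=\lceil N\rceil$. Markov's inequality gives $\mathbb P(\tau\le n)\ge1/(n+1)$, while $\mathsf P_{\rm e}$ is exponentially small by (12). So, with probability at least $1/(2n+2)$, all receivers decide correctly by time $n$.

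Fix $k$ and $\varepsilon\in(0,1)$. Take $s_1\le\dots\le s_k$ from Lemma 1(c), and put $s_0=0$ and $s_{k+1}=1$. Define

$$u_i=\ln M-\varepsilon\Delta+(1-\varepsilon)a\Delta\sin\phi_i\quad(0\le i\le k),\qquad n_1=\lfloor u_0/C\rfloor .$$

To each input sequence $x^n$ we attach reference distributions $Q^{(r)}$, sums $J_t=\sum_{r\le t}D(P_{x_r}\|Q^{(r)})$, and times $n_1=t_{-1}\le t_0\le\dots\le t_k\le n$, as follows.

- For $r\le n_1$, let $Q^{(r)}=pP$, where $p$ is the type of $x^{n_1}$. Then $J_{n_1}=n_1I(p)\le u_0$.
- For $i=0,\dots,k$ in turn, continue after $t_{i-1}$ with $Q^{(r)}=Q_{s_i}$ from Lemma 1(b). Let $t_i$ be the largest $t\in[t_{i-1},n]$ for which this continuation gives $J_t\le u_i$.

The increments of $J$ are bounded, so

$$J_{t_i}=u_i-O(1)\quad\text{whenever }t_i<n.\tag{13}$$

The *class* of $x^n$ consists of $t_0,\dots,t_k$ and the types of $x^n$ on the intervals cut out by $0,n_1,t_0,\dots,t_k,n$. There are $n^{O(1)}$ classes. Hence, for one of them, the event

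$$A=\{\tau\le n,\ \text{all decisions are correct},\ X^n\text{ lies in the class}\}$$

has probability $\lambda\ge n^{-O(1)}$.

Apply Lemma 3 to $A$, so that $\eta=K^{-1+o(1)}$. From now on, $Y^n$ denotes the outputs of the selected receiver. The objects $p$, $Q^{(r)}$, $t_i$ and $J_{t_i}$ are constant on the class, and so are

$$T_i=\sum_{r=t_i+1}^nd(x_r),\qquad N_i=\#\{r:t_i<r\le n,\ d(x_r)=B\}.$$

**Lemma 4.** *Fix $i\in\{0,\dots,k\}$. Let $\theta_1,\theta_2\ge0$, depending on $N$, satisfy*

$$n_1\theta_1^2+(n-n_1)\theta_2^2\le2(1-\varepsilon)^2\ln K,\tag{14}$$

$$J_{t_i}-n_1\theta_1\sqrt{V(p)}\le\ln M-\varepsilon\Delta/2.\tag{15}$$

*Suppose also that $\theta_1=0$ or $V(p)\ge V/2$. Then*

$$\mathcal E\le T_i-\theta_2N_i\sqrt{V_B}+o(\Delta).$$

*Proof.* Write $t=t_i$, and let $\mathbb P$ be the true law of the system. For each $w$ and $y^{r-1}$, define

$$q_r(\cdot)=\mathbb P(Y_r=\cdot\mid W\ne w,\ Y^{r-1}=y^{r-1}).$$

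This is a mixture of rows, so $q_r\in\mathcal H$, however the encoder uses its feedback. Below, $q_r$ is evaluated at the realized pair $(W,Y^{r-1})$.

**Step 1: a tilted law.** Under $\mathbb Q$, draw $(W,X^n)\sim\nu$. Then draw $Y_1,\dots,Y_n$ in turn, with $Y_r$ having law $P_{X_r}(y)(1-z_r(y))$, where

$$z_r(y)=\begin{cases}\theta_1\Big[\ln\frac{P_{X_r}(y)}{(pP)(y)}-D(P_{X_r}\|pP)\Big]\big/\sqrt{V(p)},&r\le n_1,\\[1mm] 0,&n_1<r\le t,\\[1mm] \theta_2\Big[\ln\frac{P_{X_r}(y)}{q_r(y)}-D(P_{X_r}\|q_r)\Big]\big/\sqrt{v(X_r,q_r)},&r>t,\end{cases}$$

and $0/0=0$. Each $z_r$ has mean zero under $P_{X_r}$. A centered variable of unit variance under $P_x$ is bounded by $(\min_yP_x(y))^{-1/2}$. Since $n_1$ and $n-n_1$ are of order $N$, (14) gives $|z_r|=O(\sqrt{\ln K/N})$. Thus $\mathbb Q$ is a probability law for large $N$. In this proof, "likely" means having $\mathbb Q$-probability tending to one.

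Let $G_1$ and $G_2$ be the sums of $\ln(1-z_r(Y_r))$ over $r\le n_1$ and over $r>t$. Then $\ln(\mathbb Q/\tilde\mu)=G_1+G_2$.

Under $\mathbb Q$, the $r$th term has conditional mean $(\frac12+o(1))\sum_yP_{X_r}(y)z_r(y)^2$. By (14), these means add up to at most $((1-\varepsilon)^2+o(1))\ln K$. The conditional variances add up to $O(\ln K)$. By Chebyshev's inequality for martingales, it is likely that $G_1+G_2\le(1-\varepsilon)\ln K$ and $G_2\le\ln K$. Consequently, for every event $S$,

$$\mathbb Q(S)\le K^{1-\varepsilon}\tilde\mu(S)+o(1).\tag{16}$$

In particular, (11) shows that $Y^n\in\mathcal D_W$ is likely.

**Step 2: comparison with the true law.** Call $(w,y^t)$ *good* if $\mathbb P(w,y^t)\ge K^{-2}\mathbb Q(w,y^t)$. Consider the sets

$$S_1=\{\mu(w,y^t)<\tilde\mu(w,y^t)/4\},\qquad S_2=\{\tilde\mu(w,y^t)<\mathbb Q(w,y^t)/K\}.$$

Clearly $\tilde\mu(S_2)\le1/K$. The Hellinger bound on relative entropy and data processing give

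$$\tfrac14\tilde\mu(S_1)\le\sum_{w,y^t}\Big(\sqrt{\mu(w,y^t)}-\sqrt{\tilde\mu(w,y^t)}\Big)^2\le D(\mu\|\tilde\mu)\le\eta .$$

By (16), $\mathbb Q(S_1\cup S_2)\to0$. Outside these two sets,

$$\mathbb P(w,y^t)\ge\lambda\,\mu(w,y^t)\ge\frac\lambda{4K}\,\mathbb Q(w,y^t).$$

Since $\lambda\ge4/K$ for large $N$, it is likely that $(W,Y^t)$ is good.

**Step 3: the message is still uncertain at time $t$.** Let $\imath=\sum_{r\le t}\ln\big(P_{X_r}(Y_r)/Q^{(r)}(Y_r)\big)$. Under $\mathbb Q$ and given $(W,X^n)$, its terms are independent and bounded, and its mean is the left side of (15). Since $\sqrt N\ll\Delta$, it is likely that $\imath\le\ln M-\varepsilon\Delta/4$.

For any function $\hat w(y^t)$,

$$
\begin{aligned}
\tilde\mu\big(W=\hat w(Y^t),\ \imath\le\ln M-\varepsilon\Delta/4\big)
&\le Me^{-\varepsilon\Delta/4}\sum_{y^t}\nu\big(W=\hat w(y^t)\big)\prod_{r\le t}Q^{(r)}(y_r)\\
&\le e^{-\varepsilon\Delta/4}/\lambda\ \le\ 1/K .
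\end{aligned}
$$

Take $\hat w$ to be the maximum a posteriori estimate under $\mathbb Q$. Then (16) gives $\mathbb E_{\mathbb Q}\max_w\mathbb Q(w|Y^t)\to0$.

By Markov's inequality and Step 2, it is therefore likely that the posterior $\mathbb Q(\cdot|Y^t)$ has two properties. It gives mass at most $1/4$ to every message, and it gives mass at least $3/4$ to the messages $w'$ for which $(w',Y^t)$ is good.

Put $Z(w,y^t)=\mathbb P(W\ne w,\ Y^t=y^t)$. Summing over good pairs $(w',Y^t)$ with $w'\ne W$, we find that it is likely that

$$Z(W,Y^t)\ge\tfrac12K^{-2}\mathbb Q(Y^t)\ge\tfrac12K^{-2}\mathbb Q(W,Y^t).\tag{17}$$

**Step 4: the remaining symbols.** Let $U=\sum_{r>t}\ln\big(P_{X_r}(Y_r)/q_r(Y_r)\big)$. Its terms are bounded, with conditional means $D(P_{X_r}\|q_r)-\theta_2\sqrt{v(X_r,q_r)}$ under $\mathbb Q$. We have $\theta_2n=O(\Delta)$. By Lemma 1(d) and Chebyshev's inequality, it is likely that

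$$U\le T_i-\theta_2N_i\sqrt{V_B}+o(\Delta),\tag{18}$$

with a deterministic $o(\Delta)$ term.

The tilted law factors as

$$\mathbb Q(w,x^n,y^n)=\mathbb Q(w,y^t)\,\mathbb Q(x^n|w,y^t)\,e^{U+G_2}\prod_{r>t}q_r(y_r).$$

The selected receiver errs whenever $Y^n\in\mathcal D_w$ and $W\ne w$. The sets $\mathcal D_w$ are disjoint, so

$$\mathsf P_{\rm e}\ge\sum_w\sum_{y^n\in\mathcal D_w}Z(w,y^t)\prod_{r>t}q_r(y_r)\ge\mathbb E_{\mathbb Q}\Big[\mathbf 1\{Y^n\in\mathcal D_W\}\frac{Z(W,Y^t)}{\mathbb Q(W,Y^t)}\,e^{-U-G_2}\Big].$$

Restrict the expectation to the likely event on which $Y^n\in\mathcal D_W$, $G_2\le\ln K$, (17) and (18) all hold. This gives

$$\mathsf P_{\rm e}\ge\big(\tfrac12-o(1)\big)K^{-3}\exp\big\{-T_i+\theta_2N_i\sqrt{V_B}-o(\Delta)\big\}.$$

The lemma follows because $\ln K\ll\Delta$. ∎

It remains to combine the $k+1$ bounds supplied by Lemma 4.

**Lemma 5.** *Every sequence of codes with at least $M$ messages, at least $K$ receivers and $\mathbb E\tau\le N$ satisfies*

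$$-\ln\mathsf P_{\rm e}\le B\Big(N-\frac{\ln M}C\Big)-(\Psi-o(1))\Delta.$$

*Proof.* First apply Lemma 4 with $i=0$ and $\theta_1=\theta_2=0$. It gives $\mathcal E\le B(n-t_0)+o(\Delta)$. Together with (12), this yields $t_0\le n_1+O(\Delta)<n$. By (13),

$$u_0-O(1)\le J_{t_0}\le n_1I(p)+O(\Delta).$$

Hence $I(p)\to C$. By compactness and continuity, $\liminf V(p)\ge V$.

Now, for each $i=0,\dots,k$, take

$$\theta_1=(1-\varepsilon)\sin\phi_i\sqrt{\frac{2\ln K}{n_1}},\qquad\theta_2=(1-\varepsilon)\cos\phi_i\sqrt{\frac{2\ln K}{n-n_1}} .$$

Then (14) holds with equality. Also $n_1\theta_1\sqrt{V(p)}\ge(1-\varepsilon)a\Delta\sin\phi_i-o(\Delta)$ and $J_{t_i}\le u_i$, so (15) holds for large $N$.

Lemma 4 and (12) imply $T_i\ge B(n-n_1)-O(\Delta)$. The sum $T_i$ has at most $n-n_1$ terms, each equal to $B$ or smaller than $B$ by at least a fixed amount. Therefore $N_i\ge n-n_1-O(\Delta)$. In particular $t_k<n$, and Lemma 4 becomes

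$$\mathcal E\le T_i-(1-\varepsilon)b\Delta\cos\phi_i+o(\Delta),\qquad i=0,\dots,k.\tag{19}$$

Average (19) with the weights $s_{i+1}-s_i$, which are nonnegative and sum to one. Put $t_{k+1}=n$. For any $x^n$ in the class, Lemma 1(b) and (13) give

$$
\begin{aligned}
\sum_{i=0}^k(s_{i+1}-s_i)T_i&=\sum_{i=1}^{k+1}\ \sum_{t_{i-1}<r\le t_i}s_i\,d(x_r)\\
&\le B(n-n_1)-\sum_{i=1}^kg(s_i)\,(J_{t_i}-J_{t_{i-1}})\\
&=B(n-n_1)-(1-\varepsilon)\Delta\sum_{i=1}^k\alpha_i\,g(s_i)+O(1).
\end{aligned}
$$

Summation by parts gives $\sum_{i=0}^k(s_{i+1}-s_i)\,b\cos\phi_i=\sum_{i=1}^k\beta_is_i$. Since $\alpha_ig(s_i)+\beta_is_i=F(\alpha_i,\beta_i)$, we obtain

$$\mathcal E\le B\Big(N-\frac{\ln M}C\Big)+\frac{\varepsilon B}C\Delta-(1-\varepsilon)\Psi_k\Delta+o(\Delta).$$

Let $\varepsilon\to0$ and $k\to\infty$. ∎

Lemmas 2 and 5 together prove Theorem 1.

Splitting a code at a time when the message is still uncertain, and treating the remainder as a binary test, follows Berlin, Nakiboğlu, Rimoldi and Telatar [15], and also [9]. Tilting at this scale is familiar from moderate deviations [16]. Lemma 3 rests on the principle, central to Raz's parallel repetition theorem [17], that conditioning a product measure on an event that is not too rare barely changes most coordinates. What is specific to the present problem is that Lemma 3 forces one input schedule to serve every tilt, so the bounds (19) can be averaged.

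## Appendix: Proof of Lemma 1

(a) Consider the function $\alpha(B-s\,d(p))/I(p)+\beta s$. It is affine in $s\in[0,1]$. On the convex set $\{p:I(p)>0\}$, it is continuous and quasi-convex in $p$, because a nonnegative affine function divided by a positive concave function is quasi-convex. By Sion's minimax theorem [18], the maximum over $s$ and the infimum over $p$ may be exchanged. For fixed $p$, the maximum is attained at $s=0$ or $s=1$, which gives the stated formula.

(b) We have $g(s)I(p)+s\,d(p)\le B$ for every $p$. This follows from (2) when $I(p)>0$, and from $d(p)\le B$ otherwise. Also

$$I(p)=\min_{Q\in\mathcal H}\sum_xp(x)D(P_x\|Q).$$

The function $\sum_xp(x)[g(s)D(P_x\|Q)+s\,d(x)]$ is continuous, linear in $p$ and convex in $Q$, and both variables range over compact convex sets. Exchanging the maximum over $p$ with the minimum over $Q$ produces $Q_s$.

(c) With $\psi_i=(\phi_{i-1}+\phi_i)/2$,

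$$(\alpha_i,\beta_i)=2\sin\frac\pi{4k}\cdot(a\cos\psi_i,\ b\sin\psi_i).$$

The function $F$ is continuous and positively homogeneous. So $\Psi_k$ is a midpoint Riemann sum for (3), multiplied by a factor tending to one.

The point $s_i$ maximizes $g(s)+c_is$, where $c_i=(b/a)\tan\psi_i$ is strictly increasing in $i$. Adding the optimality inequalities for $i$ and $i+1$ gives $(c_{i+1}-c_i)(s_{i+1}-s_i)\ge0$.

(d) By convexity, $D(P_x\|q)\le d(x)$ for $q\in\mathcal H$. This settles the case $d(x)<B$.

Suppose the claim fails for some $x$ with $d(x)=B$. Then there are $c>0$, $\theta_r\downarrow0$ and $q_r\to q$ in $\mathcal H$ such that

$$D(P_x\|q_r)-\theta_r\sqrt{v(x,q_r)}>B-\theta_r\big(\sqrt{V_B}-c\big).$$

Since $D(P_x\|q_r)\le B$, it follows that $D(P_x\|q)=B$ and $\sqrt{v(x,q)}\le\sqrt{V_B}-c$. The map $q\mapsto D(P_x\|q)$ is strictly convex, so its maximizer $q$ is an extreme point of $\mathcal H$, and hence a row $P_{x'}$. This contradicts the definition of $V_B$. ∎

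## References

[1] L. V. Truong and V. Y. F. Tan, "On the reliability function of the common-message broadcast channel with variable-length feedback," arXiv:1701.01530, 2017.

[2] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Inf. Transm.*, vol. 12, no. 4, 1976.

[3] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, no. 6, 1979.

[4] K. F. Trillingsgaard, W. Yang, G. Durisi and P. Popovski, "Common-message broadcast channels with feedback in the nonasymptotic regime: Stop feedback," *IEEE Trans. Inf. Theory*, vol. 64, no. 12, 2018.

[5] K. F. Trillingsgaard, W. Yang, G. Durisi and P. Popovski, "Common-message broadcast channels with feedback in the nonasymptotic regime: Full feedback," *IEEE Trans. Inf. Theory*, vol. 64, no. 12, 2018.

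[6] B. T. Swapna, A. Eryilmaz and N. B. Shroff, "Throughput-delay analysis of random linear network coding for wireless broadcasting," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[7] Y. Yang and N. B. Shroff, "Throughput of rateless codes over broadcast erasure channels," *IEEE/ACM Trans. Netw.*, vol. 23, no. 1, 2015.

[8] Y. Wu, P. Minero and M. Wigger, "Insufficiency of linear-feedback schemes in Gaussian broadcast channels with common message," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[9] B. Nakiboğlu and L. Zheng, "Errors-and-erasures decoding for block codes with feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[10] M. Heidari, A. Anastasopoulos and S. S. Pradhan, "On the reliability function of discrete memoryless multiple-access channel with feedback," arXiv:2306.06796, 2023.

[11] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, no. 1, 1965.

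[12] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels," Parts I and II, *Inform. Control*, vol. 10, 1967.

[13] B. D. Kudryashov, "On message transmission over a discrete channel with noiseless feedback," *Probl. Inf. Transm.*, vol. 15, no. 1, 1979.

[14] B. Nakiboğlu, S. K. Gorantla, L. Zheng and T. P. Coleman, "Bit-wise unequal error protection for variable-length block codes with feedback," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[15] P. Berlin, B. Nakiboğlu, B. Rimoldi and E. Telatar, "A simple converse of Burnashev's reliability function," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[16] Y. Altuğ and A. B. Wagner, "Moderate deviations in channel coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

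[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, no. 1, 1958.
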